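# Worst-case comparisons of structured and single trust region algorithms on strictly convex quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region algorithm keeps one radius for each element of a partially separable function. On a quadratic function its model is exact and no step is rejected, so the shape of the region appears not to matter. We ask how many iterations are in fact needed. Throughout, the function is a strictly convex quadratic in $n$ variables, there are no constraints, the subproblems are solved exactly, and the minimizer lies $D>1$ initial radii away.

In the first part we prove bounds that do not depend on the Hessian. A trust region in any fixed norm, with its radius doubled in each iteration, needs at most $n+\log_2D+O(1)$ iterations. With $p$ elemental radii that never decrease and are at least doubled when active, $O(np+p\log D)$ iterations suffice.

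In the second part we give examples. The hypercube attains the first bound up to an additive constant, although the term $n$ disappears for every expansion factor larger than two. For even $n$ and $D\ge96n$, Shahabuddin's elemental update needs $\Omega(n\log(D/n))$ iterations on a banded problem with condition number $O(n^2)$, which a single hypercube solves in at most $\log_2D+3$. For general polyhedral elemental regions and $n\ge C\log^4p$, the term $np$ is also necessary, up to a factor $O(\log^4p)$.

**Key words.** trust region algorithm, partial separability, structured trust region, convex quadratic, finite termination, iteration complexity

**AMS subject classifications.** 90C20, 90C30, 65K05

## 1. Introduction.

A trust region limits the step to a set on which the model of the objective function is believed to be accurate. When the model is good, this limit only delays the algorithm, and the radii are enlarged until it no longer binds. We measure this delay when the model is perfect. The problem is

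$$(P)\qquad \min_{x\in\Re^n} f(x)=\tfrac12(x-x_*)^TB(x-x_*),$$

where $B$ is symmetric and positive definite.

Suppose that $f=\sum_{i=1}^pf_i$, where each element $f_i$ depends only on the projection of $x$ onto a subspace $R_i$. The structured trust region of Conn, Gould, Sartenaer and Toint [3] bounds each of these projections by its own radius. Shahabuddin [11] compares several such algorithms with a single trust region. That paper also introduces a doubly-constrained algorithm, which takes a structured step only when it is at least as good as the step in a ball. Its implementation uses hypercubes, doubles the radii, and lets an elemental radius grow only when the elemental step is long.

Quadratic problems are left out of the main comparison in [11], on the grounds that an exact model makes all the algorithms take equally many iterations. The four quadratics reported there, solved with an approximate subproblem routine, do give nearly equal counts. We ask whether such agreement is guaranteed when the subproblems are solved exactly. We also ask whether the count can be bounded at all without reference to $B$.

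For a ball both the count and its proof are simple. The step is a proximal step, so the distance to $x_*$ never increases; see [5], [9]. In other norms the distance can increase, and convergence analyses that do without its monotonicity are given in [6], [10]. The difficulty for our question is that the iterates can move away from $x_*$ as fast as the region grows.

The closest bounds that are independent of $B$ concern the Euclidean path length of gradient descent on quadratics, which is of order $\sqrt n$ times the initial distance in the worst case [7]. For partially separable functions, evaluation bounds in terms of an accuracy $\epsilon$ are proved for a regularization method in [2], and structured regions are used in derivative-free optimization in [8]. We have not found a termination bound in the literature that is independent of $B$ for a hypercube or for elemental radii.

The next section proves such bounds. The idea is that an algorithm which has not stopped must keep producing errors that are nearly conjugate to earlier ones, and $\Re^n$ has room for only so many of these. The third section shows that the terms in the bounds are needed. In particular, the doubly-constrained algorithm can take $n$ iterations where its ball alone takes $O(\log n)$.

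## 2. The Algorithms with Exact Models.

Two assumptions hold throughout.

**Assumption 2.1.** *The problem is $(P)$, and every model, elemental or overall, is exact.*

**Assumption 2.2.** *Every trust region subproblem is solved exactly.*

Every ratio of actual to predicted decrease is then one, so every step is accepted.

**The trust regions.** Let $\|\cdot\|_{[1]},\dots,\|\cdot\|_{[p]}$ be seminorms on $\Re^n$. The regions of [3], [11] have $\|s\|_{[i]}=\|P_{R_i}(s)\|$. In the *coordinate case*, which is the one implemented in [11], $\|s\|_{[i]}$ is the largest modulus of a component of $s$ among the variables of element $i$. A single trust region has $p=1$.

**2.3. The exact-model algorithm.** *Start from $x_0$ with all radii $\Delta_{i,0}=1$. Iteration $k$ consists of three steps.*

1. *Stop if $\nabla f(x_k)=0$.*
2. *Let $s_k$ minimize $f(x_k+s)$ subject to $\|s\|_{[i]}\le\Delta_{i,k}$, $i=1,\dots,p$.*
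3. *Set $x_{k+1}=x_k+s_k$ and choose new positive radii.*

Let $N\le\infty$ be the first index with $x_N=x_*$. We write

$$d_k=x_*-x_k,\qquad D=\max_i\|d_0\|_{[i]},\qquad L=\lceil\log_2(D+1)\rceil,$$

$$\langle u,v\rangle=u^TBv,\qquad |v|=\langle v,v\rangle^{1/2},\qquad c_{j,k}=\frac{|\langle d_j,d_k\rangle|}{|d_j|\,|d_k|}\quad(j,k<N).$$

We take $D>1$, since otherwise $N\le1$. The sequence $|d_k|$ is nonincreasing, and $x_{k+1}=x_*$ exactly when $d_k$ lies in the $k$th region.

Three remarks describe the updates and dispose of the easy cases.

1. With exact models, the rule in [11, §3.1] for limiting the growth of a radius becomes
$$\Delta_{i,k+1}=\max\big(\Delta_{i,k},\,2\|s_k\|_{[i]}\big).\tag{2.1}$$
Here we read the new radius in that rule as twice the length of the *elemental* step. For a single region, (2.1) gives $\Delta_k=2^k$ until termination.

2. Take a single region in any norm, with $\Delta_k=\gamma^k$ and $\gamma>2$. Then $\|d_k\|\le D+\gamma^k/(\gamma-1)$, and so
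$$N\le1+\Big\lceil\log_\gamma\frac{(\gamma-1)D}{\gamma-2}\Big\rceil.\tag{2.2}$$
This argument gives nothing for $\gamma\le2$.

3. For a Euclidean ball, $d_{k+1}=\lambda(B+\lambda I)^{-1}d_k$ for some $\lambda\ge0$ [9]. Hence $\|d_{k+1}\|_2\le\|d_k\|_2$, and with doubling
$$N\le1+\lceil\log_2\|d_0\|_2\rceil.\tag{2.3}$$

The remaining bounds rest on two lemmas. For $k\le N-2$ the gradient at $x_{k+1}$ is nonzero, so the set $A_k$ of constraints active at $s_k$ is nonempty. Define

$$\theta_k(v)=\max_{i\in A_k}\frac{\|v\|_{[i]}}{\Delta_{i,k}},\qquad h_k=\langle d_{k+1},s_k\rangle.$$

**LEMMA 2.4.** *Let $k\le N-2$. Then $h_k>0$, and*

$$|\langle d_{k+1},v\rangle|\le h_k\theta_k(v)\quad\text{for all }v.\tag{2.4}$$

*Moreover, for $j\le k$,*

$$c_{j,k+1}\le\theta_k(d_j)\,\frac{|d_k|-|d_{k+1}|}{|d_j|}.\tag{2.5}$$

*For fixed $j$, the fractions in (2.5) have sum at most one over $k\ge j$.*

*Proof.* By convexity, $s_k$ remains optimal when the inactive constraints are deleted. The gradient at $x_{k+1}$ is $-Bd_{k+1}$, so $\langle d_{k+1},v\rangle\le h_k$ whenever $\theta_k(v)\le1$. Symmetry and scaling give (2.4), and the choice $v=d_{k+1}$ shows that $h_k>0$.

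By the Cauchy–Schwarz inequality,

$$h_k=\langle d_{k+1},d_k\rangle-|d_{k+1}|^2\le|d_{k+1}|\,\big(|d_k|-|d_{k+1}|\big).$$

Substituting this in (2.4) with $v=d_j$ gives (2.5). The sum telescopes. ∎

The second lemma is the weighted form of Welch's bound [12].

**LEMMA 2.5.** *For finitely many unit vectors $u_k$ in an $n$-dimensional inner product space, and weights $w_k\ge0$,*

$$\Big(\sum_kw_k\Big)^2\le n\sum_{j,k}w_jw_k\langle u_j,u_k\rangle^2.$$

*In particular, if $\sum_{k>j}|\langle u_j,u_k\rangle|\le a$ for every $j$, then there are at most $n(1+2a)$ vectors.*

*Proof.* In orthonormal coordinates, apply $(\operatorname{tr}M)^2\le n\operatorname{tr}(M^2)$ to $M=\sum_k w_ku_ku_k^T$. For the second statement take all $w_k=1$. ∎

### 2.1. Regions of fixed shape.

Here $p=1$ and the region is a ball of an arbitrary norm $\|\cdot\|$. We first bound how far the iterates can travel, whatever the radii. The accumulated step length serves as a bound on the error, as it does in the analysis of greedy approximation in [4].

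**THEOREM 2.6.** *For every norm and every choice of radii,*

$$D+\sum_{k\le N-2}\Delta_k\le8^nD.$$

*Hence $\|d_k\|\le8^nD$ for all $k$. A constant radius gives $N\le8^nD$. The radii $\Delta_k=\gamma^k$, $\gamma>1$, give $N\le2+\log_\gamma D+3n\log_\gamma2$.*

*Proof.* Fix a finite $K$ with $1\le K\le N-1$. Put $\ell_k=D+\sum_{j<k}\Delta_j$, so that $\|d_k\|\le\ell_k$. For $k\le N-2$ the vector $d_k$ is outside the region, and so $\Delta_k<\ell_k$. The weights $w_k=\ln(\ell_k/\ell_{k-1})$, $1\le k\le K$, are therefore at most $\ln2$.

Since $\theta_{k-1}(d_j)\le\ell_j/(\ell_k-\ell_{k-1})$, Lemma 2.4 gives

$$\sum_{k=j+1}^K(\ell_k-\ell_{k-1})\,c_{j,k}\le\ell_j.$$

Let $c(\ell)=c_{j,k}$ on $(\ell_{k-1},\ell_k]$ for $j<k\le K$, and let $c(\ell)=0$ elsewhere. This function takes values in $[0,1]$, vanishes below $\ell_j$, and has integral at most $\ell_j$. As $1/\ell$ is decreasing,

$$\sum_{k=j+1}^Kw_kc_{j,k}=\int c(\ell)\frac{d\ell}{\ell}\le\int_{\ell_j}^{2\ell_j}\frac{d\ell}{\ell}=\ln2.$$

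Apply Lemma 2.5 to the vectors $d_k/|d_k|$, $1\le k\le K$. With $w=\sum_k w_k=\ln(\ell_K/D)$, it gives

$$w^2\le n\sum_jw_j(w_j+2\ln2)\le3nw\ln2.$$

Thus $\ell_K\le8^nD$, and the other statements follow. ∎

For doubling, the coefficient of $n$ can be reduced to one. Theorem 3.1 shows that this is its exact value.

**THEOREM 2.7.** *For every norm, if $\Delta_k=2^k$ then $N\le n+L+3$.*

*Proof.* Put $r=D-1$ and $k_0=L+2$. Then $2^{k_0}\ge4r$ and $\|d_j\|\le2^j+r$. We show that the vectors $d_j$, $k_0\le j\le N-2$, are linearly independent. This gives $N-1-k_0\le n$, as required.

For $j\le N-2$ the step $2^jd_j/\|d_j\|$ is feasible. Hence

$$|d_{j+1}|\le\Big(1-\frac{2^j}{\|d_j\|}\Big)|d_j|\le\frac{r}{2^j+r}\,|d_j|,$$

and the last factor is at most $1/9$ when $j>k_0$.

For $k_0\le k\le N-2$ define

$$\psi_k(v)=\frac{2^k\langle d_{k+1},v\rangle}{h_k},\qquad\rho_k=\psi_k(d_{k+1})>0.$$

By (2.4), $|\psi_k(v)|\le\|v\|$. Since $\psi_k(d_k)=2^k+\rho_k$, we get $\rho_k\le r$. For $k<j\le N-2$, the Cauchy–Schwarz inequality gives

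$$|\psi_k(d_j)|\le\rho_k\frac{|d_j|}{|d_{k+1}|}\le\rho_k\,9^{-(j-k-1)}.$$

Suppose that there is a nontrivial finite relation $\sum_ja_j2^jd_j=0$ over the stated range. Scale it so that $\max_j|a_j|=1=a_k$ for some $k$. Applying $\psi_k$ and dividing by $2^k$, we obtain

$$2^k+\rho_k\le\sum_{j<k}2^{j-k}(2^j+r)+\rho_k\sum_{j>k}2^{j-k}9^{-(j-k-1)}\le\frac{2^k}{3}+r+\frac{18}{7}\rho_k.$$

With $\rho_k\le r$ this yields $2^k\le27r/7<4r$, which contradicts $k\ge k_0$. ∎

### 2.2. Regions with elemental radii.

Now the shape changes from one iteration to the next, with no bound on the ratio of two radii. An element can also drift away from its optimal value by short steps that do not enlarge its radius. The next proof shows that such drift can account for at most about half of the iterations. We write $\log_2^+t=\max(0,\log_2t)$.

**THEOREM 2.8.** *Suppose that no radius ever decreases, and that $\Delta_{i,k+1}\ge2\Delta_{i,k}$ whenever constraint $i$ is active at $s_k$. Then, for arbitrary seminorms,*

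$$N\le27np+2p\log_2^+(D/p).$$

*This applies to (2.1). For (2.1) in the coordinate case, $p$ may be replaced by $\min(p,n)$.*

*Proof.* Put

$$\ell_{i,k}=D+\sum_{j<k}\|s_j\|_{[i]},\qquad q_{i,k}=\frac{\ell_{i,k}}{\Delta_{i,k}}.$$

Then $\|d_j\|_{[i]}\le\ell_{i,k}$ for $j\le k$. We always have $q_{i,k+1}\le q_{i,k}+1$, and $q_{i,k+1}\le(q_{i,k}+1)/2$ if $i\in A_k$.

Fix a finite $K\le N-1$. Call an iteration $k<K$ *far* if $q_{i,k}>6p$ for some $i\in A_k$, and *near* otherwise.

To count the far iterations, let

$$\Phi_k=\sum_{i=1}^p\log_2^+\frac{q_{i,k}}{3p},\qquad\beta=\log_2\Big(1+\frac1{3p}\Big).$$

In any iteration each term of $\Phi_k$ increases by at most $\beta$, and $p\beta\le1/(3\ln2)<1/2$. In a far iteration some term decreases by at least $1-\beta$. Since $\Phi_K\ge0$, the number of far iterations is at most

$$K/2+\Phi_0\le K/2+p\log_2^+(D/p).$$

In a near iteration, $\theta_k(d_j)\le6p$ for all $j\le k$. Consider the vectors $d_{k+1}/|d_{k+1}|$ with $k$ near. By Lemma 2.4 they satisfy the last hypothesis of Lemma 2.5 with $a=6p$. There are therefore at most $n(1+12p)$ near iterations.

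Adding the two counts gives $K\le2n(1+12p)+2p\log_2^+(D/p)$, which proves the bound.

In the coordinate case the region is a box. The bound on a variable is the least radius of an element containing it. Under (2.1) this bound never decreases, and after each step it is at least twice the modulus of the change in that variable. We may therefore apply the result just proved to the $n$ coordinate seminorms. ∎

The term $np$ can be removed by a rule that adds up the short steps. This rule still leaves a radius unchanged when its element does not move.

**THEOREM 2.9.** *If $\Delta_{i,k+1}=\Delta_{i,k}+2\|s_k\|_{[i]}$, then $N\le1+p\lceil\log_3(2D)\rceil$.*

*Proof.* Let $k\le N-2$. Since $\langle d_{k+1},d_k\rangle=h_k+|d_{k+1}|^2>h_k$, inequality (2.4) gives $\theta_k(d_k)>1$. Some active $i$ therefore satisfies

$$\Delta_{i,k}<\|d_k\|_{[i]}\le D+(\Delta_{i,k}-1)/2.$$

This radius is less than $2D$, and it is tripled in iteration $k$. That can happen at most $\lceil\log_3(2D)\rceil$ times for each $i$. ∎

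We turn to the doubly-constrained algorithm [11, Algorithm 2.13], in the following version. The step $s_k^a$ is computed in the Euclidean ball of radius $2^k$. The step $s_k^b$ is computed in a structured region, in the coordinate case with update (2.1). The algorithm takes $s_k^b$ if it reduces $f$ at least as much as $s_k^a$ and raises $\|\nabla f\|_2$ by at most $\kappa_12^k$, where $\kappa_1>0$ is a constant. Otherwise it takes $s_k^a$.

**THEOREM 2.10.** *For this algorithm, with $D=\|d_0\|_\infty$,*

$$N\le\lceil\log_2D\rceil+n(7+\log_2n).$$

*Proof.* By induction, all radii at iteration $k$ are at most $2^k$. Let $\hat d_{k+1}=d_k-s_k^a$. Then $|d_{k+1}|\le|\hat d_{k+1}|\le|d_k|$. For $j\ge j_0=\lceil\log_2D\rceil$ we also have

$$\|\hat d_j\|_2\le\sqrt n\,(D+2^j)\le\sqrt n\,2^{j+1}.$$

The proof of Lemma 2.4, applied to the ball subproblem with $v=\hat d_j$, gives

$$\frac{|\langle\hat d_j,\hat d_{k+1}\rangle|}{|\hat d_j|\,|\hat d_{k+1}|}\le\sqrt n\,2^{j+1-k}\,\frac{|d_k|-|d_{k+1}|}{|d_j|},\qquad j_0\le j\le k\le N-2.$$

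The factor $\sqrt n\,2^{j+1-k}$ exceeds one for at most $2+\frac12\log_2n$ indices $k\ge j$. Bound the left side by one for these indices. The remaining terms have sum at most one. Lemma 2.5 with $a=3+\frac12\log_2n$ now gives $N-j_0\le n(7+\log_2n)$. ∎

## 3. Worst-Case Examples.

In each example we write down the iterates and verify that they solve the subproblems, whose solutions are unique. In a box, a feasible step is optimal if the following holds at the new point: every variable with positive partial derivative is at its lower bound, and every variable with negative partial derivative is at its upper bound. In the first two examples $x_*=0$, and we write $x=(\xi_1,\dots,\xi_n)$.

### 3.1. The hypercube.

The first example corrects one variable at a time while driving all later variables away from the solution. The resulting doubling of the error is modeled on Wilkinson's example of growth in Gaussian elimination [13].

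**THEOREM 3.1.** *Let $1\le\gamma\le2$ and $D>1$. There are a problem $(P)$ with tridiagonal $B$ and a starting point with $\|d_0\|_\infty\le D$, on which the hypercube with $\Delta_k=\gamma^k$ satisfies:*

- *(a) $N\ge n+L-1$, if $\gamma=2$;*
- *(b) $N\ge\log_\gamma((\gamma-1)D)+(n-1)\lfloor\log_\gamma2\rfloor$, if $1<\gamma<2$ and $D>1/(\gamma-1)$;*
- *(c) $N>(2^n-1)(D-1)$, if $\gamma=1$.*

*The bound in (a) also holds for update (2.1) in the coordinate case, and for the algorithm of Theorem 2.10.*

*Proof.* Let $S_k=\sum_{j<k}\gamma^j$. Define $k_0=0$ and

$$k_t=\max\{k:\ S_k<D+2S_{k_{t-1}}\},\qquad t=1,\dots,n.$$

Since $S_{k+1}=\gamma S_k+1<2S_k+D$, these indices increase strictly. Choose $D'$ slightly less than $D$, so that

$$S_{k_t}<D'+2S_{k_{t-1}}<S_{k_t+1},\qquad t=1,\dots,n.\tag{3.1}$$

With $\xi_{n+1}=0$, take

$$f(x)=\tfrac12\sum_{j=1}^n\epsilon^ju_j^2,\qquad u_j=\xi_j-\eta\xi_{j+1},\qquad x_0=(D',\dots,D').$$

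We choose $\eta>0$ small first, and then $\epsilon>0$ small.

Stage $t$ consists of the iterations $k_{t-1}\le k<k_t$. We claim that, for such $k$, the point $x_{k+1}$ is given by

$$\xi_j=D'+S_{k+1}\ \ (j>t),\qquad\xi_t=D'+2S_{k_{t-1}}-S_{k+1},\qquad\xi_j=\eta\xi_{j+1}\ \ (j<t).$$

By (3.1), $\xi_t>0$. Thus, for small $\eta$, we have $u_j>0$ for $j\ge t$ and $u_j=0$ for $j<t$ at each of these finitely many points. The $j$th partial derivative is $\epsilon^ju_j-\eta\epsilon^{j-1}u_{j-1}$, with $u_0=0$. It is zero for $j<t$, positive for $j=t$, and, for small $\epsilon$, negative for $j>t$.

The claimed step has component $-\gamma^k$ for $j=t$ and $+\gamma^k$ for $j>t$, as optimality requires. Its components with $j<t$ are $O(\eta)$, with one exception. In the first iteration of a stage $t\ge2$, component $t-1$ has modulus

$$D'+2S_{k_{t-2}}-S_{k_{t-1}}+O(\eta).$$

By (3.1) this is less than $\gamma^{k_{t-1}}$ for small $\eta$. The step is therefore feasible and optimal, and $N\ge k_n+1$.

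For (a), $k_1=L-1$. For (b), $S_{k_1+1}\ge D$ gives $k_1+1\ge\log_\gamma((\gamma-1)D)$. With $q=\lfloor\log_\gamma2\rfloor$ we also have $S_{k+q}=\gamma^qS_k+S_q<2S_k+D$, so $k_t\ge k_{t-1}+q$. For (c), $k_t=2k_{t-1}+\lceil D\rceil-1$.

Now let $\gamma=2$ and use (2.1), with the terms of $f$ as elements. The structured region lies inside the hypercube of radius $2^k$. For $k\ge1$, every variable whose step is not $O(\eta)$ moved by $2^{k-1}$ in the preceding iteration, so its bound is $2^k$. The same steps are therefore feasible, and hence optimal.

The ball of radius $2^k$ also lies inside this hypercube, so the structured step is at least as good as the ball step. After $f$ is multiplied by a small positive constant, the gradient test involving $\kappa_1$ always holds. The doubly-constrained algorithm then takes the same steps. ∎

For $D=2$, the doubly-constrained algorithm takes at least $n+1$ iterations on this problem. By (2.3), its ball alone takes at most $3+\frac12\log_2n$. Always choosing the better of two steps can thus increase the iteration count from logarithmic to linear in $n$.

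The problem is very ill-conditioned, and it has to be. If $B$ has condition number $\kappa$, descent implies $\|d_k\|_\infty\le D\sqrt{n\kappa}$, so doubling stops within $1+\lceil\log_2(D\sqrt{n\kappa})\rceil$ iterations.

### 3.2. Limited growth on a banded problem.

The next example is only moderately ill-conditioned. It is a chain of springs, with a change of variables in each consecutive pair. One pair at a time enlarges its radius from one, and meanwhile it holds all later pairs exactly still.

**THEOREM 3.2.** *Let $n$ be even and $D\ge96n$. There is a problem $(P)$ with $n$ elements, each involving at most four consecutive variables, with condition number at most $1152n^2$ and $\|d_0\|_\infty\le D$, on which update (2.1) in the coordinate case gives*

$$N>\frac n2\Big\lfloor\log_2\frac D{6n}\Big\rfloor.$$

*On the same problem, a single hypercube with doubling takes at most $2+\lceil\log_2D\rceil$ iterations.*

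*Proof.* Put

$$J=\lfloor\log_2(D/6n)\rfloor\ge4,\quad M=2^J,\quad H=M(1+3n/2),\quad\delta=1/n,\quad\delta'=\delta/24.$$

Define $\tau_0=0$, $\tau_1=1$, $\tau_{2t}=(1+\delta)\tau_{2t-1}$ and $\tau_{2t+1}=(1+\delta')\tau_{2t}$. Introduce variables $z_j$ by

$$\xi_{2t-1}=z_{2t-1}+2z_{2t},\qquad\xi_{2t}=z_{2t-1}-2z_{2t},$$

and call $(\xi_{2t-1},\xi_{2t})$ pair $t$. The $\infty$-norm of this pair is $|z_{2t-1}|+2|z_{2t}|$. With $z_0=0$, the elements are

$$f_j=\frac{(z_j-z_{j-1})^2}{2(\tau_j-\tau_{j-1})},\qquad j=1,\dots,n.$$

Start from $z_1=\dots=z_n=H$. Then $\|x_0\|_\infty=3H\le6nM\le D$.

Each element involves whole pairs, and $f_{2t}$ involves pair $t$ alone. Under (2.1), both variables of a pair therefore have the same bound: the larger of one and twice the longest earlier step of that pair.

For $1\le t\le n/2$ and $1\le l\le J$, let $E=2^l-1$ and define the point $z(t,l)$ by

$$z_j=(H-E)\frac{\tau_j}{\tau_{2t-1}}\quad(j\le2t-1),\qquad z_j=H\quad(j\ge2t).$$

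We claim that the iterates after $x_0$ are $z(1,1),\dots,z(1,J),z(2,1),\dots,z(n/2,J)$. None of these points is zero, so the claim implies the lower bound.

*Optimality.* At $z(t,l)$, put $T=(H-E)/\tau_{2t-1}$ and $F=nE/\tau_{2t-1}$. Then

$$\frac{\partial f}{\partial z_{2t-1}}=T-F,\qquad\frac{\partial f}{\partial z_{2t}}=F,$$

and all other partial derivatives in $z$ vanish. The gradient in $x$ is thus supported on pair $t$, where its components are $(T-F)/2\pm F/4$. Both are positive, because $H>E(1+3n/2)$.

The step into $z(t,l)$ decreases both variables of pair $t$ by $2^{l-1}$. This equals their bound, since the pair first moves when $l=1$. Later pairs do not move. It remains to check feasibility for the earlier pairs, whose bounds are at least $M$.

*Feasibility within a stage.* If $l=2$, each $z_j$ changes by at most $2$, so each pair moves by at most $6\le M$. If $l\ge3$, the step is exactly twice the preceding one, which (2.1) always permits.

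*Feasibility between stages.* Consider the step from $z(t,J)$ to $z(t+1,1)$. Let $a$ and $b$ be the decreases in $z_{2t-1}$ and $z_{2t}$. Since $H\delta=M(\delta+3/2)\le2M$,

$$0\le b=\frac{1+H\delta'}{1+\delta'}\le1+\frac M{12},$$

$$0\le a=\frac{H\delta}{1+\delta}-M+1+\frac b{1+\delta}\le\frac M2+1+b.$$

Pair $t$ moves by $a+2b\le3M/4+4\le M$, which is allowed. In every earlier pair the step is $2a/M\le2$ times the preceding step, which is also allowed. This proves the claim.

*Conditioning.* We have $\tau_j-\tau_{j-1}\ge1/(24n)$ and $\tau_j<3$. The first inequality gives $2f\le96n\|z\|_2^2$. The second, with the Cauchy–Schwarz inequality, gives $z_j^2\le2\tau_jf\le6f$. The condition number in $z$ is therefore at most $288n^2$, and the change of variables multiplies it by at most $4$.

Finally, $2f(x_0)=H^2$. On the initial level set we thus have $|z_j|\le\sqrt3H$ and $\|x\|_\infty<2D$. A single hypercube reaches $x_*$ as soon as its radius is at least $2D$. ∎

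With $n=1000$ and $D=10^6$, the theorem gives more than $3500$ iterations for the structured algorithm and at most $22$ for the single hypercube.

### 3.3. General elemental regions.

To approach the term $np$, we must spend about $p$ iterations while using up only a few dimensions. The following lemma makes this possible. It adapts the known fact that a triangular matrix of ones can be approximated entrywise by a matrix of polylogarithmic rank; see [1].

Let $\phi$ be the even function on the integers with $\phi(0),\dots,\phi(3)=20,15,6,1$, and with $\phi(j)=0$ for $|j|>3$.

**LEMMA 3.3.** *For each integer $W\ge4$ there are vectors $\sigma_0,\dots,\sigma_W\in\Re^m$, with $m=O(\log^4W)$, whose tail sums $y_l=\sum_{j\ge l}\sigma_j$ satisfy*

$$\Big|\,y_{l+1}^T\sigma_j-\sum_{i=l+1}^W\phi(i-j)\Big|\le\frac14,\qquad0\le l<W,\quad0\le j\le W.$$

*Proof.* Let $2^q$ be the least power of two that is at least $W+4$. In $\Re^{2^q}$, let $\sigma_j$ have entries $1,3,3,1$ in positions $j,\dots,j+3$, and zeros elsewhere. For these vectors the difference in the statement is zero. We now reduce the dimension.

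Split the orthonormal Haar basis into $q+1$ levels, with the constant vector as a level of its own. Consider a level whose supports have size $2^v$. A coordinate vector has one nonzero coefficient there, of modulus $2^{-v/2}$. The indicator of an interval has at most two, each of modulus at most $2^{v/2}$.

Each $y_l$ is a combination of four interval indicators with weights $1,3,3,1$. The coefficients of $\sigma_j$ and $y_l$ at this level therefore have $l_1$-norms at most $8\cdot2^{-v/2}$ and $16\cdot2^{v/2}$. The product of these norms is at most $128$.

Let $\zeta=1/(512(q+1))$. Hoeffding's inequality for random sign vectors gives $2^q$ unit vectors, in dimension $O(q/\zeta^2)$, whose pairwise inner products have modulus at most $\zeta$. Map the Haar vectors of each level to distinct such vectors, using mutually orthogonal spaces for different levels, and extend the map linearly. Each product $y_{l+1}^T\sigma_j$ changes by at most $128\zeta(q+1)=1/4$. The total dimension is $O(q^4)$. ∎

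**THEOREM 3.4.** *There are absolute constants $c,C>0$ with the following property. For $p\ge56$ and $n\ge C\log^4p$, there are a problem $(P)$, a starting point and $p$ polyhedral seminorms with $D\le p$, for which update (2.1) gives*

$$N\ge\frac{c\,np}{\log^4p}.$$

*Proof.* Take $B=I$, $W=\lfloor p/14\rfloor$, and the vectors of Lemma 3.3. Choose $T=\lfloor n/m\rfloor$ mutually orthogonal copies of $\Re^m$ in $\Re^n$, called blocks $0,\dots,T-1$.

*The iterates.* Define

$$Y(l)=\begin{cases}\big(1+\frac l{12W}\big)y_0,&-12W\le l\le0,\\[2pt] y_l,&0\le l\le W,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

For $k\ge0$, let $d_k$ have component $\epsilon^tY(k-tW)$ in block $t$ and no other components. Put $s_k=d_k-d_{k+1}$. Thus the error in a block is built up slowly and then removed in $W+1$ steps. For $0\le k<TW$ define

$$\psi_k(v)=\frac{d_{k+1}^Tv}{d_{k+1}^Ts_k},\qquad I_k=\{j:\ k-13W<j\le k+W\}.$$

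Write $k=tW+l$ with $0\le l<W$. The vector $d_{k+1}$ vanishes in the blocks before $t$, so

$$\epsilon^{-2t}d_{k+1}^Ts_j=y_{l+1}^T\big(Y(j-tW)-Y(j+1-tW)\big)+O(\epsilon^2).\tag{3.2}$$

The sums $G(l,j)=\sum_{i=l+1}^W\phi(i-j)$ lie in $[0,64]$, and are at most $7$ for $j<l$. For $W-l=1,2,3$ and $W-l\ge4$, the pair $(G(l,l),G(l,l+1))$ is respectively

$$(15,20),\quad(21,35),\quad(22,41),\quad(22,42).$$

Also $|y_{l+1}^Ty_0|\le64.25(W+1)\le81W$.

Insert these values in (3.2), allowing for the error $1/4$. For small $\epsilon$ we obtain $d_{k+1}^Ts_k>0$ and the following four properties.

- (i) $|\psi_k(s_j)|\le1/2$ for $j<k$.
- (ii) $|\psi_k(s_j)|\le2\max_{j'<j}|\psi_k(s_{j'})|$ for $j>k$.
- (iii) $\psi_k(s_j)\to0$ as $\epsilon\to0$, for $j\notin I_k$.
- (iv) $|\psi_k(d_0)|\le6W$, and $\psi_k(d_0)\to0$ as $\epsilon\to0$ if $k\ge12W$.

For (i) we use $\max(7.25,\,81/12)<14.75/2$. For (ii) with $j=k+1$ we use the listed pairs. For the later steps of the same block we use $64.25<2\cdot34.75$.

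*The seminorms.* Set $\Lambda_k=1$ for $k<p$, and

$$\Lambda_{k+p}=2\Lambda_k\max_j|\psi_k(s_j)|.$$

These numbers increase along each residue class modulo $p$, and they stay bounded as $\epsilon\to0$. Define

$$\|v\|_{[i]}=\max\{\Lambda_k|\psi_k(v)|:\ 0\le k<TW,\ k\equiv i\ (\mathrm{mod}\ p)\},$$

where an empty maximum is zero. By (iv), $D\le6W\le p$ for small $\epsilon$. By (iii), we may also assume that $\Lambda_k|\psi_k(s_j)|\le1/2$ whenever $j\notin I_k$. Such terms affect neither feasibility nor the radii.

*Verification.* Let the radii be generated by (2.1) along the steps $s_j$. Fix $i$. The intervals $I_k$ with $k\equiv i$ are disjoint, because $p\ge14W$.

By induction over these intervals, radius $i$ equals $\Lambda_k$ at the first iteration in $I_k$. By (i) it keeps this value through iteration $k$, and constraint $i$ holds up to and including that iteration. By (ii) the constraint holds during the rest of $I_k$. At the end of $I_k$ the radius is $\Lambda_{k+p}$, which continues the induction.

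Thus every $s_k$ is feasible, and the $k$th region lies in the halfspace $\psi_k(s)\le1$. The point $s_k$ is on the boundary of this halfspace, and $d_k-s_k=d_{k+1}$ is an outward normal. Hence $s_k$ is the point of the region closest to $d_k$, and so it solves the subproblem.

We conclude that $N>TW=\lfloor n/m\rfloor\lfloor p/14\rfloor$. ∎

The seminorms in this example are constructed for the purpose. They show that Theorem 2.8 is nearly sharp in its stated generality. They give no lower bound for the coordinate case.

## 4. Conclusions.

Exact models do not make the trust region algorithms equivalent. Table 4.1 collects the worst-case counts under Assumptions 2.1 and 2.2.

TABLE 4.1. *Iterations needed to reach the minimizer of a strictly convex quadratic. In all rows but the last, $D$ is measured in the $\infty$-norm. The last two lower bounds require the size conditions of Theorems 3.2 and 3.4.*

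| Region and update | Upper bound | Lower bound |
|---|---|---|
| Ball, doubling | $\log_2D+\frac12\log_2n+2$ | |
| Hypercube, factor $\gamma>2$ | $\log_\gamma D+O_\gamma(1)$ | |
| Hypercube, doubling | $n+L+3$ | $n+L-1$ |
| Hypercube, constant radius | $8^nD$ | $(2^n-1)(D-1)$ |
| Doubly-constrained | $\lceil\log_2D\rceil+n(7+\log_2n)$ | $n+L-1$ |
| Coordinate case, (2.1) | $27n^2+2n\log_2^+(D/n)$ | $\frac n2\lfloor\log_2(D/6n)\rfloor$ |
| General seminorms, (2.1) | $27np+2p\log_2^+(D/p)$ | $c\,np/\log^4p$ |

Two implementation choices account for the differences. The customary expansion factor two is the largest for which the iterates in a hypercube can outrun the region for a number of steps that grows with $n$. Limiting growth element by element can make the algorithm enlarge its radii one after another, which multiplies the cost of a small initial radius by a factor of order $n$. The ball in the doubly-constrained algorithm removes this factor on $\log D$, but it does not prevent the first effect.

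We have not determined whether the term $n^2$ is needed in the coordinate case; for bounded $D$ our lower bound there is only linear in $n$. The best base in Theorem 2.6 lies between $2$ and $8$. Approximate subproblem solutions, including the two-dimensional search used in [11], are not covered by these proofs.
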